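# Isosingular deflation and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Numerical algebraic geometry solves a semidefinite program by tracking a path to a solution of the optimality equations, and it offers deflation for refining a singular solution. We determine the largest singularity degree for which isosingular deflation is always reliable. If the primal and dual optimal sets have singularity degree at most two, then at most one step is needed at a solution of maximum rank, and the deflated system locally defines the optimal set. At singularity degree three, we construct strictly feasible programs, each with a unique solution and cycle number four, on which deflation reproduces any prescribed real polynomial system near a real zero. Deflation can therefore take $2^{\Omega(n^2)}$ steps on $n\times n$ programs with data in $\{0,\pm1\}$. It can also stop on a positive-dimensional set whose real points, apart from the optimizer, are all infeasible. This happens already for $n=7$. For programs with a unique solution and singularity degree $d$, appending the ranks of the solution makes deflation isolate it within $2^d-1$ steps.

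## 1. Introduction

A semidefinite program is given by symmetric matrices $A_1,\dots,A_m,C\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^m$. With $\langle R,S\rangle=\operatorname{trace}(R^TS)$, its primal and dual forms are

$$\text{minimize }\langle C,X\rangle\quad\text{subject to}\quad\langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{SDP-P}$$

$$\text{maximize }b^Ty\quad\text{subject to}\quad S=C-\sum_{i=1}^my_iA_i\succeq0.\tag{SDP-D}$$

Dropping the inequalities from the optimality conditions leaves the polynomial system

$$\langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\qquad S=C-\sum_{i=1}^my_iA_i,\qquad SX=0.\tag{KKT}$$

A square system is obtained by replacing $SX$ with $S\circ X=(SX+XS)/2$. All results below hold for both versions.

When both programs are strictly feasible, the positive definite solutions of the same system with $SX=\mu I$ form the central path. Hauenstein, Liddell, McPherson, and Zhang [10] compute its limit with endgames, whose cost depends on the *cycle number*, the least $c$ for which the path is analytic in $\mu^{1/c}$ at $0$. To sharpen the limit, they propose rerunning the endgame and using deflation [10, §2.2]. They also use the isosingular theory of [11] to recover a line containing the optimal set of an example [10, §5.1.1]. Since deflation does not see the inequalities, two questions arise: how many steps does it take, and does the resulting system describe optimal solutions?

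For isolated solutions of general systems, the number of steps is bounded by the multiplicity [13] and by the depth [4]. These bounds need not apply here, since even a unique optimizer can lie on a positive-dimensional component of (KKT) [10, Ex. 2.1]. Termination at such points is proved in [11]. For semidefinite programs, the Jacobian of the square system is nonsingular under strict complementarity and nondegeneracy [1]. Without strict complementarity, there are bounds on the cycle number [2] and quadratically convergent semismooth methods under other regularity conditions [7]. We know of no earlier analysis of the two questions above.

We answer them in terms of the singularity degree $d$ of the optimal sets, as summarized in Table 1. Throughout, deflation means the determinantal operator of [11], applied with exact ranks at an optimal solution of maximum rank.

| Case | Number of steps | Set on which deflation stops |
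|---|---|---|
| strict complementarity | $0$ | affine hull of the optimal set |
| otherwise, $d\le2$ | $1$ | affine hull of the optimal set |
| $d=3$, unique solution | can be $2^{\Omega(n^2)}$ | can be any irreducible real variety with a smooth real point |
| unique solution, ranks appended | at most $2^d-1$ | the solution |

Table 1. Deflation of (KKT), from Theorems 3.3, 4.4, and 5.1.

Section 2 collects the facts about deflation and singularity degree that we use. Section 3 treats $d\le2$, and Section 4 contains the constructions for $d=3$. Section 5 considers rank conditions, and Section 6 concludes.

## 2. Deflation and singularity degree

### 2.1. Isosingular deflation

Let $\mathcal O$ be the ring of real convergent power series at a point $z^*$, with maximal ideal $\mathfrak m$. Suppose that $\mathcal I\subset\mathfrak m$ is generated by a system whose Jacobian has rank $\rho$ at $z^*$. Write $T(\mathcal I)$ for the null space of the Jacobian at $z^*$. One *deflation step* appends all minors of order $\rho+1$ of the Jacobian, giving an ideal $\Delta(\mathcal I)$ [3, 11].

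The quotient $\Delta(\mathcal I)/\mathcal I$ is a Fitting ideal of the module of differentials of $\mathcal O/\mathcal I$, so it depends only on that ring [6, §20.2]. We may therefore eliminate variables by the implicit function theorem before deflating. After eliminating as many as possible, there are coordinates $(v,x)$ with $\mathcal I=(v)+\mathcal I_0$, where $\mathcal I_0$ is an ideal of series in $x$ of order at least two. Then

$$\Delta(\mathcal I)=(v)+\mathcal I_0+(\partial\varphi/\partial x_i:\ \varphi\in\mathcal I_0,\ \text{all }i).\tag{1}$$

Hence $\Delta(\mathcal I)=\mathcal I$ exactly when $\mathcal I_0=0$, that is, when $\mathcal I$ is the ideal of a smooth germ. As $\mathcal O$ is Noetherian, there is a least $j$ with $\Delta^{j}(\mathcal I)=\Delta^{j+1}(\mathcal I)$. This is the *number of deflation steps*. The Zariski closure of the final germ is the *isosingular set* of $z^*$.

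**Lemma 2.1.** *Let $\mathcal I\subset\mathfrak m$ be an ideal.*

1. *If $\varphi\in\mathcal I\cap\mathfrak m^2$, then the Hessian of $\varphi$ at $z^*$ vanishes on $T(\Delta(\mathcal I))\times T(\mathcal I)$.*
2. *If $T(\Delta^j(\mathcal I))\ne0$, there is a real analytic arc $z(t)$, with $z(0)=z^*$ and $z'(0)\neq0$, on which every element of $\mathcal I$ is $O(t^{j+2})$.*

**Proof.** For the first claim, the restriction of $\varphi$ to $v=0$ lies in $\mathcal I_0$. By (1), the differentials of its partial derivatives vanish on $T(\Delta(\mathcal I))$.

For the second, $\Delta^j(\mathcal I)$ vanishes to order at least two along a real line. It suffices to show that undoing one step gains one order. Suppose that $\Delta(\mathcal I)$ is $O(t^p)$, with $p\ge2$, on an arc $(v(t),x(t))$ of nonzero velocity. Then $v(t)=O(t^p)$, so $x'(0)\neq0$. By (1) and the chain rule, $\mathcal I$ is $O(t^{p+1})$ on $(0,x(t))$. □

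### 2.2. Singularity degree

We make two assumptions.

(A1) There is no linear relation among $A_1,\dots,A_m$.

(A2) System (KKT) has solutions with $X,S\succeq0$, and $z^*=(X^*,S^*)$ is in the relative interior of this optimal set.

By (A1), $S$ determines $y$. Under strict feasibility, the limit of the central path satisfies (A2) [8, 9]. With $L=\{D:\langle A_i,D\rangle=0\text{ for all }i\}$, the linear equations of (KKT) say that $X\in X^*+L$ and $S\in S^*+L^\perp$. From now on, $\mathcal I$ is the ideal of (KKT) at $z^*$ on this affine space.

Let $\mathcal A$ be an affine space of symmetric matrices that meets the semidefinite cone. A *facial reduction sequence* for $\mathcal A$ consists of symmetric matrices $Y_1,\dots,Y_\ell$, each orthogonal to every element of $\mathcal A$, with the following property. Starting from $\mathcal V_0=\mathbb R^n$, the form $Y_i$ is positive semidefinite on $\mathcal V_{i-1}$ with null space $\mathcal V_i$ there, and $\mathcal V_\ell$ is the range of a positive semidefinite element of $\mathcal A$ of maximum rank. The least possible $\ell$ is the *singularity degree* of $\mathcal A$.

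We use Sturm's error bound [16], in the form of [5, Thm. 4.5.1]. If $\mathcal A$ has singularity degree $\ell$, then on any bounded set, a matrix within distance $\epsilon$ of both $\mathcal A$ and the cone is within distance $O(\epsilon^{2^{-\ell}})$ of their intersection.

The number $d$ is the larger of the singularity degrees of

$$\mathcal A_P=\{X\in X^*+L:\langle S^*,X\rangle=0\},\qquad\mathcal A_D=\{S\in S^*+L^\perp:\langle X^*,S\rangle=0\}.$$

These two spaces meet the cone in the primal and dual optimal sets.

## 3. Singularity degree at most two

Choose an orthonormal basis in which

$$X^*=\operatorname{diag}(X^*_{11},0,0),\qquad S^*=\operatorname{diag}(0,0,S^*_{33}),\qquad X^*_{11},S^*_{33}\succ0.$$

Subscripts in this section refer to these blocks, which are the same at all points satisfying (A2). Strict complementarity means that the second block is empty.

### 3.1. The Jacobian

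The Jacobian of $S\circ X$ at $z^*$ is the map $J(\dot X,\dot S)=S^*\circ\dot X+\dot S\circ X^*$ from $L\times L^\perp$ to the symmetric matrices. Its kernel $K$ is defined by

$$\dot S_{11}=0,\quad\dot S_{12}=0,\quad\dot X_{23}=0,\quad\dot X_{33}=0,\quad S^*_{33}\dot X_{31}+\dot S_{31}X^*_{11}=0.\tag{2}$$

Linearizing $SX$ gives the same conditions, so $K=T(\mathcal I)$ for both versions of (KKT). For symmetric $\Lambda$,

$$\langle\Lambda,J(\dot X,\dot S)\rangle=\langle\Lambda\circ S^*,\dot X\rangle+\langle\Lambda\circ X^*,\dot S\rangle.\tag{3}$$

Thus $\Lambda\perp\operatorname{im}J$ if and only if $\Lambda\circ X^*\in L$ and $\Lambda\circ S^*\in L^\perp$.

**Lemma 3.1.** *Let $\Lambda$ be symmetric, and let $P,R\succeq0$ be supported on block $(2,2)$. Suppose that $\Lambda\circ X^*-P\in L$ and $\Lambda\circ S^*-R\in L^\perp$. Then $\Lambda_{13}=0$. If $d\le2$, then also $P=R=0$.*

**Proof.** Both $\Lambda\circ X^*$ and $\Lambda\circ S^*$ vanish on block $(2,2)$, and $X^*S^*=0$. Hence

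$$0=\langle\Lambda\circ X^*-P,\ \Lambda\circ S^*-R\rangle=\tfrac12\|(X^*)^{1/2}\Lambda(S^*)^{1/2}\|^2+\langle P,R\rangle.$$

Both terms are nonnegative, so $\Lambda_{13}=0$.

Suppose that $d\le2$, and take a facial reduction sequence $Y_1,Y_2$ for $\mathcal A_P$, padded with zeros if necessary. Write $Y_i=\alpha_iS^*+Y_i'$ with $Y_i'\in L^\perp$. For small $\epsilon>0$, the matrix $(S^*+\epsilon Y_1)/(1+\epsilon\alpha_1)$ is dual optimal. Since $S^*$ has maximum rank, $\operatorname{null}Y_1\supset\operatorname{null}S^*$ (compare the normal form in [14]). On $\operatorname{null}S^*$, the form $Y=Y_2'$ agrees with $Y_2$, so it is positive semidefinite there with null space $\operatorname{range}X^*$. That is, $Y_{11}=0$, $Y_{12}=0$, and $Y_{22}\succ0$.

The third block row of $\Lambda\circ X^*-P$ is zero, so $0=\langle Y,\Lambda\circ X^*-P\rangle=-\langle Y_{22},P_{22}\rangle$. Thus $P=0$. Exchanging the primal and dual gives $R=0$. □

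**Lemma 3.2.** *The dimension of $K$ is the same at all points satisfying (A2). If $d\le2$, then $K$ contains a pair $(X^+,S^+)$ with $X^+_{22}\succ0$ and $S^+_{22}\succ0$.*

**Proof.** The domain and target of $J$ have equal dimension, so $\dim K=\dim(\operatorname{im}J)^\perp$. By Lemma 3.1, every $\Lambda$ in the latter space has $\Lambda_{13}=0$. The block $\Lambda_{22}$ is unrestricted. The map $(\Lambda_{11},\Lambda_{12})\mapsto\Lambda\circ X^*$ is a bijection onto the symmetric matrices supported on blocks $(1,1)$, $(1,2)$, and $(2,1)$, and its value must lie in $L$. The same holds for $(\Lambda_{33},\Lambda_{23})$ with $S^*$ and $L^\perp$. So the dimension depends only on $L$ and the block decomposition.

If the required pair did not exist, separation would give $P,R\succeq0$, supported on block $(2,2)$ and not both zero, such that $\langle R,\dot X\rangle+\langle P,\dot S\rangle$ vanishes on $K$. This functional then has the form (3) for some $\Lambda$, contradicting Lemma 3.1. □

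### 3.2. One deflation step

**Theorem 3.3.** *Assume (A1), (A2), and $d\le2$. Then $\Delta(\mathcal I)$ is the ideal of the affine hull $E$ of the optimal set. The number of deflation steps is zero under strict complementarity and one otherwise.*

**Proof.** By Lemma 3.2, the Jacobian has constant rank on $E$ near $z^*$, so $\Delta(\mathcal I)$ vanishes on $E$. It suffices to show that every $(\dot X,\dot S)\in T(\Delta(\mathcal I))$ is tangent to $E$.

If $\Lambda\perp\operatorname{im}J$, then $\langle\Lambda,S\circ X\rangle\in\mathcal I\cap\mathfrak m^2$. Lemma 2.1 gives

$$\langle\Lambda,\ \dot S\circ X'+S'\circ\dot X\rangle=0\qquad\text{for all }(X',S')\in K.\tag{4}$$

Every $\Lambda$ supported on block $(2,2)$ is allowed here. By (2), it follows that

$$\dot S_{22}\circ X'_{22}+S'_{22}\circ\dot X_{22}=0.$$

Taking $(X',S')=(\dot X,\dot S)$ shows that $\dot S_{22}\circ\dot X_{22}=0$. Next take $(X',S')=(X^+,S^+)$ and pair the equation with $\dot X_{22}$. The first term contributes $\langle\dot S_{22}\circ\dot X_{22},X^+_{22}\rangle=0$, which leaves $\operatorname{trace}(S^+_{22}\dot X_{22}^2)=0$. Hence $\dot X_{22}=0$, and likewise $\dot S_{22}=0$. Now (2) yields

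$$0=\langle\dot X,\dot S\rangle=-2\langle\dot X_{31},\,S^*_{33}\dot X_{31}(X^*_{11})^{-1}\rangle,\tag{5}$$

so $\dot X_{31}=\dot S_{31}=0$.

There is consequently a symmetric $\Lambda$, with $\Lambda_{13}=0$ and $\Lambda_{22}=0$, such that $\Lambda\circ X^*=\dot X$ and $\Lambda\circ S^*=\dot S$. It is orthogonal to $\operatorname{im}J$ by (3). Substitute it in (4) with $(X',S')=(X^+,S^+)$. Using $\dot X_{12}=\frac12X^*_{11}\Lambda_{12}$ and $\dot S_{23}=\frac12\Lambda_{23}S^*_{33}$, we obtain

$$\begin{aligned}0={}&\operatorname{trace}(\Lambda_{12}S^+_{22}\Lambda_{21}X^*_{11})+\operatorname{trace}(\Lambda_{23}S^*_{33}\Lambda_{32}X^+_{22})\\&+\operatorname{trace}\big(\Lambda_{12}\Lambda_{23}(S^*_{33}X^+_{31}+S^+_{31}X^*_{11})\big).\end{aligned}$$

The last term is zero by (2). The first two are positive definite forms in $\Lambda_{12}$ and $\Lambda_{23}$, so these blocks vanish. Thus $\dot X\in L$ is supported on block $(1,1)$ and $\dot S\in L^\perp$ on block $(3,3)$. Such a pair is tangent to $E$.

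If the second block is empty, then (2) and (5) show that all of $K$ is tangent to $E$, so no step is needed. Otherwise $(X^+,S^+)\in K$ is not tangent to $E$, and one step is needed. □

**Corollary 3.4.** *Assume (A1) and (A2). Then $d\le2$, so Theorem 3.3 applies, if either $\operatorname{rank}X^*+\operatorname{rank}S^*\ge n-1$ or $z^*$ is isolated among the real solutions of (KKT).*

**Proof.** By symmetry, it is enough to consider $\mathcal A_P$. Take $Y_1=S^*$. In the first case at most one dimension remains to be removed, which takes at most one more step.

In the second case, if $D\in L$ and $S^*D=0$, then $(X^*+tD,S^*)$ solves (KKT) for all $t$, so $D=0$. Dually, every quadratic form on $\operatorname{null}S^*$ is the restriction of an element of $L^\perp$. Choose $Y_2\in L^\perp$ restricting to $\operatorname{diag}(0,I)$. □

In particular, an isolated endpoint needs at most one step, whatever its multiplicity.

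**Example 3.5.** In [10, Ex. 2.1], we have $n=3$ and both optimal matrices have rank one. One step therefore removes the extraneous line through the endpoint. The program in [10, §5.1.1] is strictly complementary, which explains why the line found there is the affine hull of its optimal set.

## 4. Singularity degree three

### 4.1. Construction

Let $P_1,P_2,P_3$ be $k\times k$ matrices of real linear forms in $x=(x_1,\dots,x_e)$, where $1\le e\le k^2$. Consider the system

$$g(x)=P_3(x)-P_1(x)P_2(x)=0.\tag{6}$$

We place $x$ in a matrix $Z$ that must be traceless and positive semidefinite at an optimum, and hence zero. Deflation will detect the trace condition but not its consequence $Z=0$.

Let $l$ be the least positive integer with $l(l+1)/2>e$, so that $l\le2k$. Let $Z=(Z_{ij})_{0\le i,j\le l}$ be a symmetric matrix of variables, and put

$$s=Z_{00},\qquad\tau=Z_{11}+\dots+Z_{ll}.$$

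Identify $x_1,\dots,x_e$ with $e$ of the entries $Z_{ij}$, $1\le i\le j\le l$, other than $Z_{11}$. Let $x'$ list the entries with $i\le j$ other than $x$, $Z_{00}$, and $Z_{11}$. Then $(s,\tau,x,x')$ are linear coordinates on $Z$. The list $x'$ contains $Z_{01},\dots,Z_{0l}$ and has at most $2l-1<4k$ members.

Enlarge each $P_i$ to size $\kappa=k+3$ by adding zero rows and columns. Then insert the members of $x'$ in distinct new positions of $P_3$, keeping the last row and column zero. With the enlarged matrices, $\tilde g=P_3-P_1P_2$ has zero last row, and its entries generate the ideal $(g,x')$.

Introduce scalar variables $w,\eta,q$, a $2\kappa\times(l+1)$ matrix $W$ of variables, and a vector $u$ of $5\kappa+l+1$ variables. Set

$$G=\begin{bmatrix}I&P_1&P_3\\P_1^T&I&P_2\\P_3^T&P_2^T&I\end{bmatrix},\qquad V=\begin{bmatrix}sI&0\\0&0\\\tau I&qI\end{bmatrix},$$

$$S_0=\begin{bmatrix}1&\eta\\\eta&w\end{bmatrix},\qquad S_1=\begin{bmatrix}G&V&0\\V^T&\eta I&W\\0&W^T&Z\end{bmatrix},$$

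where the blocks of $G$ and $V$ are $\kappa\times\kappa$. Writing $e_i$ for coordinate vectors, the program is

$$\text{maximize }-w\quad\text{subject to}\quad S=\begin{bmatrix}S_0&e_2u^T\\ue_2^T&S_1\end{bmatrix}\succeq0.\tag{7}$$

It has the form (SDP-D) with $y=(w,\eta,q,u,W,Z)$ and $n=5\kappa+l+3\le7k+18$. Each variable occurs alone as an entry, so (A1) holds. If the $P_i$ have coefficients in $\{0,\pm1\}$, then all data of (7) lie in $\{0,\pm1\}$.

**Proposition 4.1.** *Program (7) and its primal are strictly feasible. Their unique optimal solution is $X^*=e_2e_2^T$, $y^*=0$. Moreover, $d\le3$, and the central path has cycle number $4$.*

**Proof.** The primal equations are $\langle\partial S/\partial y_i,X\rangle=\partial w/\partial y_i$. The matrix $X^*$ satisfies them and $CX^*=0$, so $(X^*,C)$ is optimal.

If $S\succeq0$ and $w=0$, then first $\eta=0$ and $u=0$. Next, $V=0$ and $W=0$. Finally $\operatorname{trace}Z=s+\tau=0$, so $Z=0$. This proves dual uniqueness. The three deductions correspond to a facial reduction sequence for $\mathcal A_D$, given by the following functionals of $S$:

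- the entry $w$;
- the trace of the block $\eta I$, minus $2\kappa$ times the off-diagonal entry of $S_0$;
- the trace of the block $Z$, minus an entry $s$ and an entry $\tau$ of $V$.

For $\mathcal A_P$, take $Y_1=C$. Let $Y_2=S-C$ at $\eta=1$ and $Z=I$, with the other variables zero. Then $Y_2\in L^\perp$ restricts to $\operatorname{diag}(0,I,I)$ on $\operatorname{null}C$. Every optimal $X$ is thus a multiple of $X^*$, and the equation for $w$ fixes the multiple. Hence $d\le3$.

A strictly feasible point of (7) is $w=2$, $\eta=1$, $Z=\delta I$ with $\delta>0$ small and the other variables zero. If the primal were not strictly feasible, separation would give a nonzero $Y\succeq0$ in $L^\perp$ with $\langle Y,X^*\rangle=0$. Then $C+Y$ would be a second dual optimum.

On the central path, $y$ is the unique minimizer of $w/\mu-\log\det S$. Conjugating $S$ by diagonal sign matrices shows that $u=0$ and $W=0$ there. Substitute $\mu=t^4$ and $(w,\eta,q,Z)=(t^4\bar w,t^2\bar\eta,t\bar q,t\bar Z)$, so that $V=t\bar V$. Up to a function of $t$, the function to be minimized becomes

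$$\bar w-\log(\bar w-\bar\eta^2)-\log\det G(t\bar Z)-\log\det\big(\bar\eta I-\bar V^TG(t\bar Z)^{-1}\bar V\big)-\log\det\bar Z.$$

At $t=0$ this is $\bar w$ plus the logarithmic barrier of an injective affine pencil, so its Hessian is positive definite. On its domain, $\bar\eta^2<\bar w$, $\bar V^T\bar V\prec\bar\eta I$, and $\bar Z\succ0$. All variables are thus $O(1+\bar w)$, and a minimizer exists.

By the implicit function theorem, this critical point continues analytically in $t$. For small $t>0$ it gives the central path, by convexity. Thus $S$ is analytic in $t$. So is $X=t^4S^{-1}$, which is meromorphic and has a finite limit. Since $Z=t\bar Z$ with $\bar Z\succ0$ at $t=0$, the cycle number is exactly $4$. □

### 4.2. Two deflation steps

**Theorem 4.2.** *For program (7), we have $\mathcal I\subsetneq\Delta(\mathcal I)\subsetneq\Delta^2(\mathcal I)$ and*

$$\Delta^2(\mathcal I)=\big(X-X^*,\ w,\ \eta,\ q,\ u,\ W,\ s,\ \tau,\ x',\ g(x)\big).$$

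*In particular, $\mathcal O/\Delta^2(\mathcal I)$ is the local ring of (6) at the origin, and $d=3$.*

Here and below, a matrix in an ideal stands for its entries.

**Proof.** *Step 1: the first two rows.* The primal equations for $w$, $u$, and $W$ say that

$$X=\begin{bmatrix}X_0&e_1\xi^T\\\xi e_1^T&X_1\end{bmatrix},\qquad X_0=\begin{bmatrix}\alpha&\beta\\\beta&1\end{bmatrix},\qquad X_1=\begin{bmatrix}U&Q&R\\Q^T&M&0\\R^T&0&N\end{bmatrix}.$$

Write $V=sV_s+\tau V_\tau+qV_q$. The equation for $\eta$ is $2\beta+\operatorname{trace}M=0$. Those for $q$ and $Z$ are

$$\langle V_q,Q\rangle=0,\tag{8}$$

$$\langle N,\dot Z\rangle+\langle U,\dot G\rangle+2\dot s\langle V_s,Q\rangle+2\dot\tau\langle V_\tau,Q\rangle=0\quad\text{for all symmetric }\dot Z,\tag{9}$$

where $\dot G,\dot s,\dot\tau$ are the derivatives in the direction $\dot Z$. Equation (9) determines $N$.

The off-diagonal block of $SX+XS$ is linear and homogeneous in $(\xi,u)$. With its coefficients evaluated at $z^*$, its two rows are $\xi^T(I+S_1)$ and $u^T$. The coefficient matrix is therefore invertible, and we may eliminate $\xi=u=0$.

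The equation $S_0\circ X_0=0$ gives $\alpha=w=-\eta\beta$ and $(\beta+\eta)(1-\eta\beta)=0$. Thus we may also eliminate

$$\beta=-\eta,\qquad\alpha=w=\eta^2,\qquad\eta=\tfrac12\operatorname{trace}M.$$

These values satisfy $S_0X_0=0$.

*Step 2: eliminating $U$, $Q$, $R$, and $N$.* We have

$$S_1X_1=\begin{bmatrix}GU+VQ^T&GQ+VM&GR\\V^TU+\eta Q^T+WR^T&V^TQ+\eta M&V^TR+WN\\W^TQ^T+ZR^T&W^TM&ZN\end{bmatrix}.\tag{10}$$

The first block row of $S_1X_1+X_1S_1=0$ reads

$$\begin{aligned}GU+UG+VQ^T+QV^T&=0,\\GQ+\eta Q+UV+RW^T&=-VM,\\GR+RZ+QW&=0.\end{aligned}\tag{11}$$

This linear system in $(U,Q,R)$ is nonsingular at $z^*$. Solving it and using (9) leaves the variables $M,W,q,Z$. Let $\mathcal I'$ be the resulting ideal in these variables. It is generated by (8) together with either (10) or its symmetric part.

Define

$$\mathfrak v=(s,\tau,q),\qquad\mathfrak a=(M,\ W,\ q,\ \tau,\ s^2,\ s\tilde g),$$

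and note that $\mathfrak v^2\subset\mathfrak a$. We will show that $\Delta(\mathcal I')=\mathfrak a$.

The right side of (11) gives $Q\in\mathfrak v(M)$. Its first and third equations then give $U\in\mathfrak v^2(M)$ and $R\in\mathfrak v(W)(M)$, and (9) gives $N\in\mathfrak v(M)$. With $H=G^{-1}$, we conclude from these and the second equation that

$$U,R\in\mathfrak a(M),\qquad Q\equiv-HVM\pmod{\mathfrak m\mathfrak a(M)}.\tag{12}$$

Taking the Schur complement of the middle block of $G$ yields

$$(I-P_1P_1^T)H_{13}=-\tilde gH_{33}.$$

The matrices $I-P_1P_1^T$ and $H_{33}$ equal $I$ at the origin. So the entries of $H_{13}$ generate $(\tilde g)$. Since $P_1$ and $\tilde g$ have zero last row, so does $H_{13}$. The third block row of $HV$ is

$$\begin{bmatrix}sH_{31}+\tau H_{33}&\ qH_{33}\end{bmatrix}.\tag{13}$$

Its entries generate $(q,\tau,s\tilde g)$, because the $(\kappa,\kappa)$ entries of its two blocks are unit multiples of $\tau$ and $q$.

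*Step 3: $\Delta(\mathcal I')\subset\mathfrak a$.* Both $V_q$ and $V_\tau$ are supported on the third block row. By (12) and (13), $\langle V_q,Q\rangle$ and $\langle V_\tau,Q\rangle$ lie in $\mathfrak a(M)$. Hence (9) gives

$$N\equiv-2\langle V_s,Q\rangle\,e_0e_0^T\pmod{\mathfrak a(M)}.$$

The entries of $Ze_0$ are $s$ and members of $x'$, so their products with $\mathfrak v$ lie in $\mathfrak a$. Therefore $ZN\in\mathfrak a(M)$. Every other block of (10) lies in $\mathfrak a(M)$ by Step 2. Thus $\mathcal I'\subset\mathfrak a(M)\subset\mathfrak a^2$. By (1), deflation appends all first derivatives, and these lie in $\mathfrak a$.

*Step 4: $\mathfrak a\subset\Delta(\mathcal I')$.* By Nakayama's lemma, it is enough to show that $\mathfrak b=\Delta(\mathcal I')+\mathfrak m\mathfrak a$ contains $\mathfrak a$. Put $\Phi=V^THV$. Consider the left side of (8) and blocks $(2,3)$ and $(2,2)$ of $S_1X_1+X_1S_1$. They belong to $\mathcal I'$ in both versions of (KKT). Modulo $\mathfrak m\mathfrak a(M)$, they are

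$$-\langle V_q,HVM\rangle,\qquad MW,\qquad(\operatorname{trace}M)M-\Phi M-M\Phi.$$

Derivatives of elements of $\mathfrak m\mathfrak a(M)\subset\mathfrak m\mathfrak a^2$ lie in $\mathfrak m\mathfrak a$. So all derivatives of these three expressions lie in $\mathfrak b$.

Differentiating the first with respect to $M$ gives the entries of (13), up to nonzero constants. Differentiating the second gives $W$. The derivative of the third with respect to $M$, in a symmetric direction $D$, is

$$(\operatorname{trace}D)M+\Theta\circ D,\qquad\text{where }\Theta=(\operatorname{trace}M)I-2\Phi.$$

For $i\neq j$, the directions $e_ie_j^T+e_je_i^T$ and $e_ie_i^T-e_je_j^T$ give $(i,i)$ entries $\Theta_{ij}$ and $\Theta_{ii}$, respectively. Hence $\Theta\in\mathfrak b$. The direction $D=I$ then gives $M\in\mathfrak b$, and so $\Phi\in\mathfrak b$. Modulo $\tau$, the top left entry of $\Phi$ is a unit multiple of $s^2$. All generators of $\mathfrak a$ therefore lie in $\mathfrak b$.

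*Step 5: the second deflation.* Eliminating $M,W,q,\tau$ from $\mathfrak a$ leaves $(s^2,s\tilde g)\subset\mathfrak m^2$. By (1), its deflation is $(s,\tilde g)=(s,x',g)$. When $M=0$, the formulas of Steps 1 and 2 give $X=X^*$, $w=\eta=0$, and $u=0$. This proves the formula for $\Delta^2(\mathcal I)$. Each step has introduced a new linear generator, so both inclusions are strict. Theorem 3.3 now excludes $d\le2$. □

### 4.3. Universality and the lower bound

We next fit $r^2$ scalar products into a system (6) of size $O(r)$. The quadratic weights below adapt Strassen's degeneration of matrix multiplication to independent products [15]. A degeneration leaves error terms, which deflation then removes. Consider a system

$$f_{ij}=c_{ij}-a_{ij}b_{ij},\qquad1\le i,j\le r,\tag{14}$$

where $a_{ij},b_{ij},c_{ij}$ are real linear forms, possibly zero, in at most $r^2$ variables.

**Lemma 4.3.** *Given (14), there is a system (6) with $k=O(r)$ which, after exactly $3r^2$ nontrivial deflation steps at the origin, becomes (14) with all additional variables set to zero. Coefficients in $\{0,\pm1\}$ are preserved.*

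**Proof.** Put $h=3r^2$ and $\omega_{ij}=1+(i-j)^2$, so that $2\omega_{ij}<h$. Introduce a variable $\epsilon$ and variables for its powers up to $\epsilon^{4r^2}$. The powers $\epsilon^{i}$ and $\epsilon^{2rj}$, for $1\le i,j\le2r$, are defined by $O(r)$ scalar products. The others are defined by one outer product of size $2r-1$. Introduce further variables by

$$\hat a_{ij}=\epsilon^{\omega_{ij}}a_{ij},\qquad\hat b_{ij}=\epsilon^{\omega_{ij}}b_{ij},\qquad\hat c_{ij}=\epsilon^{2\omega_{ij}}c_{ij},\tag{15}$$

$$\hat c_{ij}-\pi_{ij}=\sum_\delta\hat a_{i,j+\delta}\,\hat b_{i+\delta,j},\tag{16}$$

where $\delta$ runs over the integers for which both factors are defined. Finally, impose

$$\epsilon^{h-2\omega_{ij}}\pi_{ij}=0,\qquad\epsilon^{h+1}=0.\tag{17}$$

In (15) and (17), the power of $\epsilon$ depends only on $i-j$. Placing item $(i,j)$ in row $i-j$ and column $j$ turns each family into a product with a diagonal matrix of size $2r-1$. The sums in (16) form one matrix product, with $\hat a_{ij}$ in position $(i,i+j)$ of the left factor and $\hat b_{ij}$ in position $(i+j,j)$ of the right factor. There are $O(r^2)$ variables, so a block diagonal sum, padded with zeros, has the form (6) with $k=O(r)$.

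Since $\omega_{i,j+\delta}+\omega_{i+\delta,j}=2\omega_{ij}+2\delta^2$, we have

$$\pi_{ij}\equiv\epsilon^{2\omega_{ij}}f_{ij}\pmod{\epsilon^{2\omega_{ij}+2}}.$$

Eliminating the new variables other than $\epsilon$ leaves the ideal $(\epsilon^{h+1},\epsilon^hf)$. By (1), each deflation step lowers both exponents by one. After $h$ steps the ideal is $(\epsilon,f)$, and all eliminated variables are multiples of $\epsilon$. □

**Theorem 4.4.** *For every system (14), there is a strictly feasible primal-dual pair of size $n=O(r)$, with a unique optimal solution, $d=3$, and cycle number $4$, such that $\mathcal O/\Delta^{3r^2+2}(\mathcal I)$ is the local ring of (14) at the origin. Among these programs, the following occur.*

1. *For every $r\ge1$, there is one with data in $\{0,\pm1\}$ that takes exactly $2^{r^2}+3r^2+1$ deflation steps. This number is $2^{\Omega(n^2)}$.*
2. *For every irreducible affine variety $\mathcal Y$ defined over $\mathbb R$ with a smooth real point, there is one whose isosingular set is isomorphic to $\mathcal Y$. At every real point of this set other than $z^*$, the matrix $S$ is indefinite.*

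**Proof.** The first assertion combines Lemma 4.3, Proposition 4.1, and Theorem 4.2.

For part 1, take the polynomials $x_{i+1}-x_i^2$ for $1\le i<r^2$, together with $x_{r^2}^2$. Elimination leaves $x_1^{2^{r^2}}$, which takes $2^{r^2}-1$ steps by (1). These follow the initial $3r^2+2$ steps.

For part 2, move the smooth real point to the origin and choose real generators of the ideal of $\mathcal Y$. Introduce a variable for each monomial of degree at least two that divides one of their terms. This gives a system (14) defining an isomorphic copy of $\mathcal Y$, with the same local ring. The ring is that of a smooth germ, so deflation stops after $3r^2+2$ steps. The germ is Zariski dense in the copy of $\mathcal Y$. At any real point of the copy other than $z^*$, the block $Z$ is nonzero and has trace $s+\tau=0$, so it is indefinite. □

**Remark 1.** Because the optimizer is unique, these conclusions hold for every homotopy that ends at an optimal solution, including the one in [10, Thm. 2.3] with any start point. We do not claim that the bound in part 1 is the largest possible. The theorem transfers any lower bound for systems (14) to programs of size $O(r)$.

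### 4.4. Illustrative example

**Example 4.5.** Maximize $-w$ subject to

$$S=\begin{bmatrix}
1&\eta&0&0&0&0&0\\
\eta&w&u_1&u_2&u_3&u_4&u_5\\
0&u_1&1&z_1+z_3&q&0&0\\
0&u_2&z_1+z_3&\eta&0&W_{11}&W_{12}\\
0&u_3&q&0&\eta&W_{21}&W_{22}\\
0&u_4&0&W_{11}&W_{21}&z_1&z_2\\
0&u_5&0&W_{12}&W_{22}&z_2&z_3
\end{bmatrix}\succeq0.$$

This has the shape (7) with $G=[1]$, $V=[\tau\ \ q]$, $\tau=\operatorname{trace}Z$, and no variable $s$. The proof of Proposition 4.1 applies. Both programs are strictly feasible, the unique solution is $X^*=e_2e_2^T$, $y^*=0$, and the cycle number is $4$.

Steps 1–4 of the proof of Theorem 4.2 apply with $\mathfrak v=(\tau,q)$ and $\mathfrak a=(M,W,q,\tau)$. Here (13) is replaced by $HV=[\tau\ \ q]$, and Step 3 is immediate since $\mathfrak v\subset\mathfrak a$. Deflation therefore stops after one step, on the plane

$$X=e_2e_2^T,\qquad S=\operatorname{diag}(1,0,1,0,0)\oplus\begin{bmatrix}z_1&z_2\\z_2&-z_1\end{bmatrix}.$$

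Every point of this plane solves the deflated system exactly, so the Gauss–Newton iteration leaves it fixed. Yet $S$ has the eigenvalue $-\sqrt{z_1^2+z_2^2}$. Thus there are infeasible points arbitrarily close to the optimizer that refinement with the deflated system does not improve.

## 5. Adding rank conditions

The facial reduction procedure of [10, §4] already reads null spaces from endpoints. Rank conditions are also used in [12] to obtain polynomial systems with isolated real solutions for semidefinite feasibility problems. The same information repairs deflation when the optimizer is unique.

Let $\mathcal I^+$ be generated by $\mathcal I$, the minors of $X$ of order $\operatorname{rank}X^*+1$, and the minors of $S$ of order $\operatorname{rank}S^*+1$.

**Theorem 5.1.** *Assume (A1), (A2), and that the optimal solution is unique. Then deflation of $\mathcal I^+$ takes at most $2^d-1$ steps and makes $z^*$ a nonsingular isolated solution. For every $d\ge2$, there is such a program that takes $2^{d-1}-1$ steps.*

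**Proof.** Suppose that $T(\Delta^j(\mathcal I^+))\neq0$, and put $p=j+2$. Lemma 2.1 gives a real arc $(X(t),S(t))$ through $z^*$, with nonzero velocity, on which $\mathcal I^+$ is $O(t^p)$.

Use the blocks of Section 3. The entries of the Schur complement of $X_{11}(t)\succ0$ in $X(t)$ are appended minors divided by $\det X_{11}(t)$. Hence $X(t)$ is within $O(|t|^p)$ of the semidefinite cone, and the same holds for $S(t)$. Orthogonality of $L$ and $L^\perp$ gives

$$\langle X(t),S^*\rangle+\langle X^*,S(t)\rangle=\langle X(t),S(t)\rangle=O(t^p).$$

Each term on the left is at least $-O(|t|^p)$, so each is $O(t^p)$. Thus $X(t)$ and $S(t)$ are also within $O(|t|^p)$ of $\mathcal A_P$ and $\mathcal A_D$, respectively.

By Sturm's bound and uniqueness, the arc is within $O(|t|^{p/2^d})$ of $z^*$. Its velocity is nonzero, so $p\le2^d$ and $j\le2^d-2$. Therefore $\Delta^{2^d-1}(\mathcal I^+)=\mathfrak m$.

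For the lower bound we use a version of Sturm's example [16]. Maximize $-y_{d+1}$ subject to

$$S=\begin{bmatrix}1&v^T\\v&Y\end{bmatrix}\succeq0,\qquad v=(y_1,\dots,y_d),\qquad Y_{ii}=y_{i+1},$$

where the off-diagonal entries of $Y$ are free. Index rows from $0$ to $d$. The primal equations are

$$X_{dd}=1,\qquad X_{01}=0,\qquad X_{ij}=0\ \ (1\le i<j\le d),\qquad2X_{0i}+X_{i-1,i-1}=0\ \ (2\le i\le d).$$

The unique solution is $X^*=e_de_d^T$, $S^*=e_0e_0^T$. The singularity degree is at most $d$, as only $d$ dimensions must be removed. It is at least $d$ by Sturm's bound, applied to the rank-one matrices $S$ with $y_i=t^{2^{i-1}}$.

Modulo $\mathcal I^+$, the matrix $X$ is the outer product of its last column $(X_{0d},0,\dots,0,1)$ with itself. The last primal equation gives $X_{0d}=0$, so $X=X^*$. The minors of $S$ give $Y=vv^T$, and complementarity reduces to $y_d=0$. Elimination leaves $y_1^{2^{d-1}}$, which takes $2^{d-1}-1$ steps. □

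For every program in Section 4, appending the two ranks thus yields a nonsingular isolated solution within seven steps.

## 6. Conclusion

The use of isosingular deflation in [10] is justified whenever the optimal sets have singularity degree at most two, and one step is then enough. This range cannot be enlarged. At singularity degree three, strict feasibility, uniqueness, and cycle number four do not prevent deflation from taking $2^{\Omega(n^2)}$ steps or from stopping on a set of infeasible points around the optimizer. For unique solutions, appending the ranks removes the second failure and replaces the first by a bound depending only on $d$. The exact worst case with ranks appended lies between $2^{d-1}-1$ and $2^d-1$ and remains to be determined.
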